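# ONE ACTUATOR AT A TIME, ONE ORDER AT A TIME: THE EXACT MINIMAX ERROR OF COMPOSITION FOR ANALYTIC WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compositional world model learns from one actuator at a time and is queried on joint actions. Switching actuators without a reset is known to help, but in a damped system every switching schedule can miss the states that joint actuation visits. We determine how well joint behaviour can be predicted nonetheless. The task is open-loop prediction of a scalar output of a continuous-time control-affine system, with $m$ actuators and any state dimension, from $N$ readings with Gaussian noise. We assume that the output is bounded and analytic in the actuation amplitude and Lipschitz in the integrated input, with bounds independent of $m$. The domain of analyticity fixes a number $\rho<1$.

If each history engages at most $\kappa<m$ actuators, the minimax error tends to exactly $\rho^{\kappa+1}$ as $N\to\infty$. If $N$ is a positive non-integer power of $m$ and $m\to\infty$, it tends to exactly $\rho^{k+1}$, where $k\le\kappa$ is the highest interaction order that the budget affords. Order $k\ge1$ costs about $m^k$ readings for the hardest law of independent mean-zero actions, $m^{2k}$ for the hardest prescribed control, and $m^{2k+1}$ for all controls at once. One non-adaptive collector attains all three limits, and neither adaptivity nor longer histories improve them.

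## 1 INTRODUCTION

Compositional world models are meant to replace experiments on every combination of actuators with experiments on the actuators separately. Anonymous (2027) showed that the way these experiments are chained matters. Their *state-carrying collection* switches the active actuator without resetting the state, and it improves joint predictions in four simulated robots. For a linear switched class with exact observations, they proved that a history may have to engage every actuator, and they characterised when the observations determine composition.

That theory does not say how much data is needed, what is lost when histories engage few actuators, or what happens in nonlinear systems. Its authors list a tight finite-noise bound as open. Coverage alone cannot answer these questions. A collector that shares its time among $m$ actuators gives each, on average, at most $1/m$ of the drive it receives when all are on. Under damping, the states of joint actuation can then be out of reach however long the collector runs. We therefore ask: *how much of joint behaviour can noisy single-actuator data determine when they do not cover it?*

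We divide this into three questions: what unlimited data determine, what a finite budget determines, and which collector is optimal. We answer them for open-loop prediction in continuous-time control-affine systems whose response is bounded and analytic in the actuation amplitude and Lipschitz in the integrated input (Section 2).

For the first question, a history with $\kappa$ actuators can reveal interactions up to order $\kappa$. If $\kappa<m$, the remaining worst-case error is exactly $\rho^{\kappa+1}$, where $\rho$ depends only on the domain of analyticity. The number of actuators per history needed for a given accuracy is thus bounded independently of $m$.

For the second question, as $m\to\infty$ the error becomes a staircase in $\log N/\log m$. The steps have the same heights for three natural prediction tasks, but they occur at different budgets. A prescribed joint control costs the square of what random joint actions cost, up to logarithms. Accuracy on all controls at once costs a further factor $m$.

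For the third question, a state-carrying collector that applies at most $k$ weak pulses per history attains every step. It needs no knowledge of the target.

**Contributions.** Within this class, (1) we compute the limiting minimax error of the three tasks, including its constant, and bound the rate in $N$ for a prescribed control at every large fixed $m$ (Theorem 1). (2) For readings taken at the prediction horizon, we identify the limiting all-on error of every subclass closed under merging and splitting actuators (Theorem 2). (3) We give the optimal collector, matching lower bounds, and a transfer inequality that needs no state coverage (Theorem 3 and Corollary 4).

## 2 PROBLEM SETTING

**Systems.** We consider

$$\dot x=f_0(x)+\sum_{j=1}^m a_j(t)f_j(x),\qquad x(0)=x_0,\qquad y(a)=h(x(1)). \tag{1}$$

The fields $f_j$ and the scalar sensor $h$ are smooth, and solutions do not blow up. The fields, the sensor and the state dimension are unknown. A *control* is a measurable map $a:[0,1]\to[-1,1]^m$. We write $\mathcal A$ for the set of controls, $\mathbf 1$ for the all-on control, and

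$$\|a\|_*=\max_{j,t}\Big|\int_0^t a_j(s)\,ds\Big|.$$

We refer to a system by its *response* $y$.

**Regularity.** Fix an open convex set $\Omega\subsetneq\mathbb C$ that contains $[-1,1]$ and is symmetric about both axes. Fix $r\in(0,1]$ with $\{|\lambda|\le r\}\subset\Omega$, and fix $\Lambda$. The class $\mathcal Y_m$ consists of the systems with the following two properties.

- **(A1)** For each $a\in\mathcal A$, the function $\lambda\mapsto y(\lambda a)$ extends from $[-1,1]$ to a holomorphic function $g_a$ on $\Omega$ with $|g_a|\le1$.
- **(A2)** $|g_a(\lambda)-g_{a'}(\lambda)|\le\Lambda\|a-a'\|_*$ for all $a,a'\in\mathcal A$ and $|\lambda|\le r$.

Throughout, $\Lambda$ is at least the constant $\Lambda_0(\Omega,r)$ of Appendix C. Only the lower bounds need this.

Let $\psi$ be the conformal map from $\Omega$ onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it is odd, and it is real and increasing on the real axis. Define

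$$\rho=\psi(1)\in(0,1).$$

For the strip $|\operatorname{Im}\lambda|<\pi/4$, for example, $\psi=\tanh$. The coefficient $V_n(a)$ of $\lambda^n$ in the Taylor series of $g_a$ at zero is the *Volterra term* of order $n$.

**Proposition 1** (Analytic dynamics suffice)**.** *Give the complexified state space any norm, and let $U$ be the open unit neighbourhood of the states reachable within time one. Suppose that the fields and sensor extend holomorphically to $U$ and that $|h|\le1$ there. Suppose also that $f_0$, every $\sum_ju_jf_j$ with $u\in[-1,1]^m$, and their Jacobians have norm at most $L$ on $U$. Then (A1) and (A2) hold with $\Omega,r,\Lambda$ depending only on $L$.*

Appendix E gives the proof. In the maximum norm, the proposition covers chains of coupled pendula with a motor at every joint, with $L$ independent of $m$. In the $\ell_1$ norm, it covers the expected output of hidden Markov chains whose rates are affine in the action and whose exit rates are bounded, for any finite number of states. Individual actuators need not be weak.

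**Single-actuator collection.** A *history* starts from $x_0$ and applies a piecewise-constant input in $[-1,1]^m$ with at most one nonzero coordinate at any time. It may last arbitrarily long. Each history engages at most $\kappa\in\{1,2,\dots,\infty\}$ distinct actuators, so reset-only collection is the case $\kappa=1$.

A *reading* returns $h(x(t))$ plus independent standard Gaussian noise. The collector takes at most $N$ readings in total. It may randomise and adapt every choice to earlier readings, even within a history.

**Compositional prediction.** A predictor $\hat y:\mathcal A\to\mathbb R$ is computed from the data. We study three minimax errors:

$$
\begin{aligned}
R_{\rm ran}&=\sup_\mu\ \inf\ \sup_{y\in\mathcal Y_m}\mathbb E\int|\hat y-y|\,d\mu,\\
R_{\rm fix}&=\sup_{a\in\mathcal A}\ \inf\ \sup_{y\in\mathcal Y_m}\mathbb E\,|\hat y(a)-y(a)|,\\
R_{\rm all}&=\inf\ \sup_{y\in\mathcal Y_m}\mathbb E\sup_{a\in\mathcal A}|\hat y(a)-y(a)|.
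\end{aligned}
$$

The infima range over collectors and predictors. The law $\mu$ ranges over distributions on $\mathcal A$ under which the signals $a_1,\dots,a_m$ are independent and have mean zero at every time. Each signal may be correlated in time. The third error is relevant to planning, because a maximiser of $\hat y$ loses at most twice the uniform error.

## 3 HOW FAR COMPONENT OBSERVATIONS DETERMINE COMPOSITION

An example shows where the cost arises. Let each actuator drive its own leaky integrator, and let $\bar z$ be the average of the integrators, scaled to equal one at time one under the all-on control. Every single-actuator history keeps $\bar z=O(1/m)$. The two sensors $\pm\psi(\bar z)^n$ therefore differ by $O(m^{-n})$ during collection and by $2\rho^n$ at the target. Separating them takes about $m^{2n}$ readings. Our main result shows that no system in the class is asymptotically harder for this task, and it locates the steps for the other two.

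**Theorem 1** (The error of composition)**.** *Fix $\Omega,r,\Lambda$ as in Section 2.*

*(a) Fix $m\ge2$ and $\kappa$. As $N\to\infty$, all three errors tend to $\rho^{\kappa+1}$ if $\kappa<m$, and to zero if $\kappa\ge m$.*

*(b) Fix $\kappa$ and a non-integer $\alpha>0$, and let $N=\lfloor m^\alpha\rfloor$. As $m\to\infty$, each error tends to $\rho^{1+\min(\kappa,d)}$, where*

$$d_{\rm ran}=\lfloor\alpha\rfloor,\qquad d_{\rm fix}=\Big\lfloor\frac\alpha2\Big\rfloor,\qquad d_{\rm all}=\max\Big(0,\Big\lfloor\frac{\alpha-1}2\Big\rfloor\Big).$$

*(c) There is $C=C(\Omega,r)\ge1$ such that, for all $m\ge2C$, $\kappa\ge m$ and $N\ge1$,*

$$\frac{\rho^2}2\,N^{-\frac{\log(1/\rho)}{2\log(m/C)}}\ \le\ R_{\rm fix}\ \le\ \frac2\rho\,N^{-\frac{\log(1/\rho)}{2\log(Cm)}}.$$

Part (a) measures, in this nonlinear class, the proper-subset obstruction found by Anonymous (2027). Reset-only data leave error $\rho^2$, and each further actuator in a history multiplies the error by $\rho$ until all are engaged. Part (b) says when this gain can be realised. State-carrying collection overtakes reset-only collection in the limit once $\alpha$ exceeds $2$, $4$ or $5$, according to the task.

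The dependence on low-order Volterra terms persists under stronger prior knowledge. Call a family of nonempty classes $\mathcal C_m\subseteq\mathcal Y_m$ *divisible* if it is closed under two operations, for every $m$:

- *Merging* replaces $f_1,\dots,f_m$ by the single field $\sum_jf_j$.
- *Splitting* replaces the only input field $f_1$ of a system in $\mathcal C_1$ by $m$ copies of $f_1/m$.

The systems of Proposition 1 form a divisible family. So do those among them that are bilinear or have a given state dimension. Define

$$\omega_k=\lim_{\eta\downarrow0}\ \tfrac12\sup\Big\{|y(\mathbf 1)-y'(\mathbf 1)|:\ y,y'\in\mathcal C_1,\ \max_{l\le k}\sup_u|V_l(u)-V'_l(u)|\le\eta\Big\}, \tag{2}$$

where $u$ ranges over scalar controls. This is the uncertainty that remains when the Volterra terms up to order $k$ are known to arbitrary precision.

**Theorem 2** (Every divisible class)**.** *Let $(\mathcal C_m)$ be divisible, and let all readings be taken at time one. Fix $k\ge0$, $\kappa\ge k$ and $\alpha\in(2k,2k+2)$, and let $N=\lfloor m^\alpha\rfloor$. As $m\to\infty$, the minimax expected absolute error for $y(\mathbf 1)$ over $\mathcal C_m$ tends to $\omega_k$.*

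At this budget, single-actuator data are therefore worth exactly as much, in the worst case, as the Volterra terms up to order $k$. Appendix D proves both theorems.

## 4 STATE-CARRYING COLLECTION AT THE OPTIMAL BUDGET

### 4.1 PROTOCOL

The collector PULSED has an order $k$, a number of blocks $J$, an amplitude $\varepsilon$ and a repetition level $M\ge m^k$. Divide $[0,1]$ into $J$ equal blocks, and divide each block into $k$ equal slots. Let $p_{b,c,j}$ be the control that runs actuator $j$ at amplitude one in slot $c$ of block $b$ and is otherwise zero.

For every $0\le l\le k$, blocks $\mathbf b\in[J]^l$, actuators $\mathbf j\in[m]^l$ and signs $\sigma\in\{\pm1\}^l$, the collector runs

$$a_{\mathbf b,\mathbf j,\sigma}=\varepsilon\sum_{c=1}^l\sigma_c\,p_{b_c,c,j_c}$$

and takes a reading at time one. The pulses occupy different slots, so one actuator acts at a time and at most $k$ are engaged. When $k=0$, only the zero control is run.

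Let $\#\mathbf j$ be the number of distinct actuators in $\mathbf j$. Each tuple $(\mathbf b,\mathbf j,\sigma)$ receives its own $\lceil Mm^{-\#\mathbf j}\rceil$ repetitions. Histories that return to an actuator are thus repeated more often, which our bound for random targets uses.

Each partition of $[l]$, viewed as a pattern of equal indices, contributes at most one to $\sum_{\mathbf j}m^{-\#\mathbf j}$. The total number of readings is therefore at most $C_0M$ with $C_0=C_0(k,J)$. We take $M=N/C_0$.

### 4.2 THE COST OF ONE MORE ORDER

**Theorem 3** (Matching budgets)**.** *Fix $k\ge1$ and $\delta>0$. There are positive constants $J,\varepsilon,C,c,m_0$, depending only on $\Omega,r,\Lambda,k,\delta$, with the following properties.*

*(a) For every $m\ge2$, the data from PULSED yield a predictor with error at most $\rho^{k+1}+\delta$ under the sufficient condition in the table.*

*(b) For every $m\ge m_0$ and every $\kappa$, the minimax error is at least $\rho^k-\delta$ under the insufficient condition.*

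| Task | Sufficient | Insufficient |
|---|---|---|
| Random joint actions, $R_{\rm ran}$ | $N\ge Cm^k\log m$ | $N\le cm^k$ |
| A prescribed control, $R_{\rm fix}$ | $N\ge Cm^{2k}$ | $N\le cm^{2k}$ |
| All controls, $R_{\rm all}$ | $N\ge Cm^{2k+1}$ | $N\le cm^{2k+1}$ |

The main difficulty in (a) is bias. A joint prediction sums about $m^k$ pulse measurements, and higher-order terms contaminate each of them. We show that these biases together form a tensor whose norm is small uniformly in $m$. Consequently, neither the switching interval nor the amplitude has to shrink with $m$ (Appendix B).

The three lower bounds hide different objects: a set of $k$ interacting actuators, the sign of a collective effect, and a sign pattern on half of the actuators (Appendix C).

### 4.3 TRANSFER WITHOUT COVERAGE

**Corollary 4** (Transfer inequality)**.** *Take the parameters of Theorem 3, enlarging $C$ if needed. For $y\in\mathcal Y_m$, let $\mathcal L$ be the mean of $y^2$ over the PULSED histories, counted with repetitions. Then, for every law $\mu$ of Section 2,*

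$$\sup_{a\in\mathcal A}|y(a)|\le\rho^{k+1}+\delta+C(m^{2k}\mathcal L)^{1/2},\qquad \int|y|\,d\mu\le\rho^{k+1}+\delta+C(m^k\mathcal L)^{1/(2k+2)}.$$

To apply this to a learned model, take as sensor a scaled coordinate of its error $\hat f_j-f_j$. If the system with this sensor satisfies Proposition 1, the model's error at the collected states bounds its error at the states that joint controls reach at time one. The factors $m^{2k}$ and $m^k$ take the place of a concentrability coefficient, even when the two sets of states are disjoint.

## 5 DISCUSSION AND LIMITATIONS

Anonymous (2027) report clear gains from state-carrying collection on random joint actions and mostly inconclusive results on controller trajectories. The gap between $m^k$ and $m^{2k}$ is consistent with this pattern, but we do not show that it is the cause. We report no experiments, and simulated contacts need not satisfy (A1).

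Our results concern worst cases over a class, so they do not give a certificate for an individual dataset. The constants in Theorem 3 grow quickly with $k$, and the value of $\rho$ supplied by Proposition 1 approaches one quickly as $L$ grows. The lower bound for $R_{\rm ran}$ uses random signs held constant in time, and other laws can be easier. We leave open the integer thresholds, the logarithm in Theorem 3, feedback targets, and a fixed minimum switching interval.

Analyticity cannot simply be replaced by smoothness. In the example of Section 3, a smooth sensor that vanishes for $|\bar z|\le1/2$ is invisible to every single-actuator history once $m$ is large.

## 6 RELATED WORK

**Coverage and composition.** Offline guarantees commonly assume a bounded density ratio (Chen & Jiang, 2019), and guarantees for compositional generalisation assume that the training data support each component (Wiedemer et al., 2023). The closest work is Anonymous (2027), from which we take the single-actuator problem, the role of a history's actuator set, and state-carrying collection.

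**System identification.** Volterra expansions of control-affine systems are classical (Brockett, 1976), as is measuring their kernels with several pulses (Schetzen, 1965). Sontag et al. (2009) study which input classes identify generic bilinear systems from exact data. Musavi et al. (2024) and Boullé et al. (2026) treat analytic systems that are linear in finitely many unknown parameters. Our class is nonparametric, and our bounds quantify the cost of the single-actuator constraint.

**Extrapolation.** Lemma 1 is a form of the optimal recovery formula for bounded analytic functions (Osipenko, 1976). Theorem 1(c) combines chattering controls (Gamkrelidze, 1978) with the choice of a logarithmic degree in stable extrapolation (Demanet & Townsend, 2019). The quantity (2) is a modulus of continuity in the spirit of Donoho & Liu (1991). For static experiments that treat a fraction $p$ of a population, Cortez et al. (2022) extrapolate degree-$k$ outcomes with variance proportional to $p^{-2k}$. This is the analogue of our upper bound for a prescribed control.

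**Learning low-degree functions.** With access to the whole cube, a bounded degree-$k$ polynomial in $m$ variables can be learned in mean square from $O(\log m)$ samples (Eskenazis & Ivanisvili, 2022). We borrow their combination of thresholding with the Bohnenblust–Hille inequality. Uniform learning from noisy queries takes $\Theta(m^{k+1})$ samples (van Doornmalen et al., 2026). Under the single-actuator constraint, the corresponding costs in our setting are about $m^k$ and $m^{2k+1}$.

## 7 CONCLUSION

For control-affine systems satisfying (A1) and (A2), single-actuator data determine open-loop joint behaviour one interaction order at a time. A history must engage enough actuators to expose an order, and the budget must be large enough to resolve it. Together these two requirements give the limiting minimax error exactly, and a short state-carrying schedule attains it.

## REFERENCES

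Anonymous. Same states, different actuators: What single-actuator data must cover for compositional world models. Under review at ICLR, 2027.

H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32:600–622, 1931.

N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

R. W. Brockett. Volterra series and geometric control theory. *Automatica*, 12:167–176, 1976.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331, 2019.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

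A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In *STOC*, 2022.

R. V. Gamkrelidze. *Principles of Optimal Control Theory*. Plenum, 1978.

N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. arXiv:2411.00656, 2024.

K. Yu. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. *Mathematical Notes*, 19:17–23, 1976.

M. Schetzen. Measurement of the kernels of a non-linear system of finite order. *International Journal of Control*, 1:251–263, 1965.

E. D. Sontag, Y. Wang, and A. Megretski. Input classes for identifiability of bilinear systems. *IEEE Transactions on Automatic Control*, 54:195–207, 2009.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

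T. Wiedemer, P. Mayilvahanan, M. Bethge, and W. Brendel. Compositional generalization from first principles. In *NeurIPS*, 2023.

## A VOLTERRA TERMS, EXTRAPOLATION AND TENSORS

**Multilinear forms.** Solutions of (1) depend smoothly on parameters. Hence $y$ is smooth near zero on every finite-dimensional space of bounded inputs, and $V_n$ is its Taylor term of degree $n$. It follows that $V_n$ is the diagonal of the symmetric multilinear form

$$V_n[a^1,\dots,a^n]=\frac1{n!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_n\,V_n\Big(\sum_i\sigma_ia^i\Big)\Big],$$

where the $\sigma_i$ are independent uniform signs.

Cauchy's estimate gives $|V_n(a)|\le r^{-n}\|a\|_\infty^n$, and $y(a)=\sum_nV_n(a)$ when $\|a\|_\infty<r$. Applied to (A2), it gives $|V_n(a)-V_n(a')|\le\Lambda r^{-n}\|a-a'\|_*$ on $\mathcal A$. Use these bounds on the averages $n^{-1}\sum_i\sigma_ia^i$, together with $n^n/n!\le e^n$. For controls in $\mathcal A$ we obtain

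$$|V_n[a^1,\dots,a^n]|\le(e/r)^n, \tag{3}$$

$$|V_n[a^1,\dots,a^n]-V_n[\tilde a^1,\dots,\tilde a^n]|\le(e/r)^n\Lambda\max_i\|a^i-\tilde a^i\|_*. \tag{4}$$

**Lemma 1** (Extrapolation)**.** *Let $G$ be holomorphic on the unit disc with $|G|\le1$. Let $w_0,\dots,w_k\in(-\rho,\rho)$ form a multiset symmetric about zero, and put $\Phi(\zeta)=(1-\rho\zeta)^{-1}\prod_i(1-w_i\zeta)$. Let $P$ be the polynomial of degree at most $k$ that interpolates $G\Phi$ at these nodes, with multiplicity. Then $|G(\rho)-P(\rho)/\Phi(\rho)|\le\rho^{k+1}$.*

*Proof.* Put $q(\zeta)=\prod_i(\zeta-w_i)$. For $\rho<t<1$, Hermite's remainder formula gives

$$(G\Phi-P)(\rho)=\frac{q(\rho)}{2\pi i}\oint_{|\zeta|=t}\frac{G(\zeta)\Phi(\zeta)}{q(\zeta)(\zeta-\rho)}\,d\zeta.$$

On the unit circle, $|\Phi/q|=|\zeta-\rho|^{-1}$, and $|\zeta-\rho|^{-2}$ has mean $(1-\rho^2)^{-1}$. Bound $|G|$ by one, let $t\uparrow1$, and divide by $\Phi(\rho)$. The error is at most $\prod_i(\rho-w_i)/(1-\rho w_i)$. A node at zero contributes $\rho$, and a pair $\pm w$ contributes $(\rho^2-w^2)/(1-\rho^2w^2)\le\rho^2$. ∎

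Take $G=g_a\circ\psi^{-1}$ and place every node at zero. Then $G(\rho)=y(a)$, and the coefficients of $P$ are fixed real linear combinations of $V_0(a),\dots,V_k(a)$. Thus there are real numbers $\gamma_l$, depending only on $\Omega$ and $k$, with

$$\Big|y(a)-\sum_{l=0}^k\gamma_lV_l(a)\Big|\le\rho^{k+1}\qquad(y\in\mathcal Y_m,\ a\in\mathcal A). \tag{5}$$

**Tensors.** For $A:[m]^l\to\mathbb R$, write $A[z^1,\dots,z^l]=\sum_{\mathbf j}A(\mathbf j)\prod_cz^c_{j_c}$. Let $\|A\|$ be the maximum of its absolute value over $z^c\in[-1,1]^m$. The maximum is attained at sign vectors. We write $\|A\|_p$ for the $\ell_p$ norm of the entries.

**Lemma 2** (Tensor operations)**.** *The norm $\|A\|$ does not increase when an index is contracted with a vector in $[-1,1]^m$, or when two indices are identified. It at most doubles when the entries in which two given indices agree are set to zero.*

*Proof.* The first claim is immediate. Let $\xi$ be a uniform sign vector, multiply vectors coordinatewise, and suppress the other indices. The remaining claims follow from

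$$\sum_jA(j,j)z_jz'_j=\mathbb E\,A[\xi z,\xi z'].$$

For identification, take $z'=(1,\dots,1)$. For deletion, subtract this expression from $A[z,z']$. ∎

We also use the inequality of Bohnenblust & Hille (1931): for each $l\ge1$ there is a constant $B_l$, independent of $m$, such that every tensor of order $l$ satisfies

$$\|A\|_{2l/(l+1)}\le B_l\|A\|. \tag{6}$$

## B UPPER BOUNDS

### B.1 FROM PULSES TO JOINT CONTROLS

Let $X_{b,j}(a)\in[-1,1]$ be the average of $a_j$ over block $b$. For $\mathbf b\in[J]^l$, define

$$\Delta_{\mathbf b}(\mathbf j)=\varepsilon^{-l}\,\mathbb E_\sigma\big[\sigma_1\cdots\sigma_l\,y(a_{\mathbf b,\mathbf j,\sigma})\big],\qquad Q_l(a)=\frac{k^l}{l!}\sum_{\mathbf b,\mathbf j}\Delta_{\mathbf b}(\mathbf j)\prod_{c=1}^lX_{b_c,j_c}(a).$$

In particular, $Q_0=y(0)=V_0$.

**Lemma 3** (Bias is uniform in $m$)**.** *Given $k$ and $\eta>0$, there are $J,\varepsilon,C$, depending only on $r,\Lambda,k,\eta$, such that $|Q_l(a)-V_l(a)|\le\eta$ and $\|\Delta_{\mathbf b}\|\le C$ for all $m$, $y\in\mathcal Y_m$, $a\in\mathcal A$, $l\le k$ and $\mathbf b\in[J]^l$.*

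*Proof.* Let $1\le l\le k$ and $K=ek/r$. Define

$$T_{\mathbf b}(\mathbf j)=l!\,V_l[p_{b_1,1,j_1},\dots,p_{b_l,l,j_l}].$$

By (3), $\|T_{\mathbf b}\|\le l!(e/r)^l$.

*Interleaving.* Put $a^c=\sum_{b,j}X_{b,j}(a)\,p_{b,c,j}\in\mathcal A$. The controls $a^c$ and $a/k$ have the same integral over each block. Within a block, each coordinate of either primitive moves by at most $1/(Jk)$. Hence $\|a^c-a/k\|_*\le2/(Jk)$.

Replacing $\Delta_{\mathbf b}$ by $T_{\mathbf b}$ in $Q_l(a)$ gives $k^lV_l[a^1,\dots,a^l]$. By (4), this differs from $k^lV_l(a/k)=V_l(a)$ by at most $2\Lambda K^l/J$.

*Finite amplitude.* Let $\varepsilon\le1/(2K)$, so that $\varepsilon<r$, and abbreviate $p_c=p_{b_c,c,j_c}$. Expanding the response gives

$$y(a_{\mathbf b,\mathbf j,\sigma})=\sum_{n\ge0}\varepsilon^n\sum_{\phi:[n]\to[l]}\Big(\prod_i\sigma_{\phi(i)}\Big)V_n[p_{\phi(1)},\dots,p_{\phi(n)}].$$

The sign average in $\Delta_{\mathbf b}$ retains exactly the maps $\phi$ whose $l$ fibres all have odd size. For $n=l$ these are the permutations, which contribute $T_{\mathbf b}$. All others have $n\ge l+2$.

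For each retained $\phi$, consider the tensor of order $n$

$$(i_1,\dots,i_n)\mapsto V_n[p_{b_{\phi(1)},\phi(1),i_1},\dots,p_{b_{\phi(n)},\phi(n),i_n}].$$

Its norm is at most $(e/r)^n$ by (3). Identifying indices along the fibres of $\phi$ gives the term of $\phi$ as a tensor in $\mathbf j$. By Lemma 2, that tensor obeys the same bound. There are at most $k^n$ maps, so

$$\|\Delta_{\mathbf b}-T_{\mathbf b}\|\le\sum_{n\ge l+2}\varepsilon^{n-l}K^n\le2\varepsilon^2K^{l+2}.$$

This bounds $\|\Delta_{\mathbf b}\|$ and gives

$$|Q_l(a)-V_l(a)|\le2\Lambda K^l/J+2(kJ)^l\varepsilon^2K^{l+2}.$$

Choose $J$ large and then $\varepsilon$ small. ∎

### B.2 PROOF OF THEOREM 3(a)

Below, $C$ denotes constants depending only on $\Omega,r,\Lambda,k,\delta$. By (5) and Lemma 3, we can fix $J,\varepsilon$ so that $Q=\sum_l\gamma_lQ_l$ satisfies

$$\sup_a|y(a)-Q(a)|\le\rho^{k+1}+\delta/2. \tag{7}$$

Replace each response by the mean of its readings to obtain $\hat\Delta_{\mathbf b}$, $\hat Q_l$ and $\hat Q$. The entries of $E_{\mathbf b}=\hat\Delta_{\mathbf b}-\Delta_{\mathbf b}$ are independent centred Gaussians with

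$$\operatorname{Var}E_{\mathbf b}(\mathbf j)\le Cm^{\#\mathbf j}/N. \tag{8}$$

There are at most $C$ pairs $(l,\mathbf b)$.

**A prescribed control.** For fixed vectors in the cube, $E_{\mathbf b}[z^1,\dots,z^l]$ has variance at most $Cm^{2k}/N$. Hence $\mathbb E|\hat Q(a)-Q(a)|\le C\sqrt{m^{2k}/N}$. Together with (7), this proves the claim.

**All controls.** The norm $\|E_{\mathbf b}\|$ is the largest absolute value among at most $2^{mk}$ such Gaussians. The Gaussian maximal inequality gives $\mathbb E\|E_{\mathbf b}\|\le C\sqrt{m^{2k+1}/N}$. The same bound, with a larger constant, holds for $\mathbb E\sup_a|\hat Q(a)-Q(a)|$.

**Random controls.** Fix $l$ and $\mathbf b$. For a nonempty set $B\subseteq[l]$, write

$$\prod_{c\in B}X_{b_c,j}(a)=\bar X_{B,j}+W_{B,j}(a),$$

where $\bar X_{B,j}\in[-1,1]$ is the mean under $\mu$. The variables $W_{B,j}$ are centred and have variance at most one. Those belonging to different actuators are independent. Moreover, $\bar X_{B,j}=0$ when $B$ is a singleton.

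Each $\mathbf j$ corresponds to exactly one partition $\mathcal P$ of $[l]$ and one injection $u:\mathcal P\to[m]$, through $j_c=u_B$ for $c\in B$. Write $\mathbf j(u)$ for this tuple. Expanding the product gives

$$\sum_{\mathbf j}\Delta_{\mathbf b}(\mathbf j)\prod_cX_{b_c,j_c}=\sum_{\mathcal P}\ \sum_{\mathcal F\subseteq\mathcal P}\ \sum_{v:\mathcal F\to[m]}A_{\mathcal P,\mathcal F}(v)\prod_{B\in\mathcal F}W_{B,v_B}, \tag{9}$$

where

$$A_{\mathcal P,\mathcal F}(v)=\sum_{\substack{u\text{ injective}\\u|_{\mathcal F}=v}}\Delta_{\mathbf b}(\mathbf j(u))\prod_{B\in\mathcal P\setminus\mathcal F}\bar X_{B,u_B}. \tag{10}$$

This tensor vanishes unless every part outside $\mathcal F$ has at least two elements. We keep only those pairs $(\mathcal P,\mathcal F)$. They satisfy

$$|\mathcal P|+|\mathcal P\setminus\mathcal F|\le l\le k. \tag{11}$$

We need three facts about $A=A_{\mathcal P,\mathcal F}$.

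First, let $\hat A$ be (10) with $\hat\Delta_{\mathbf b}$ in place of $\Delta_{\mathbf b}$. The sum has at most $m^{|\mathcal P\setminus\mathcal F|}$ terms, each with $\#\mathbf j=|\mathcal P|$. By (8) and (11), every entry of $\hat A-A$ is a centred Gaussian of variance at most $Cm^k/N$.

Second, $A$ arises from $\Delta_{\mathbf b}$ by identifying indices within parts, deleting non-injective entries, and contracting with the mean vectors. Lemmas 2 and 3 give $\|A\|\le C$. By (6) and monotonicity of $\ell_p$ norms,

$$\|A\|_p\le C,\qquad p=2k/(k+1). \tag{12}$$

This also holds when $\mathcal F$ is empty and $A$ is a scalar.

Third, every tensor $A'$ supported on injections satisfies

$$\int\Big(\sum_vA'(v)\prod_{B\in\mathcal F}W_{B,v_B}\Big)^2d\mu\le k!\,\|A'\|_2^2. \tag{13}$$

Indeed, products whose injections have different images are orthogonal. Each product has second moment at most one, and at most $k!$ injections share an image.

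Fix $\tau>0$. Form $\tilde A$ by setting to zero the entries of $\hat A$ with absolute value at most $2\tau$. Substitute these tensors into (9) to obtain $\tilde Q$, and let $\hat y$ be $\tilde Q$ clipped to $[-1,1]$. Clipping cannot increase the error.

By the first fact, all entries of all the tensors are estimated within $\tau$, except with probability at most $Cm^k\exp(-\tau^2N/(Cm^k))$. On this event, a retained entry has $|A(v)|>\tau$ and error at most $\tau$. A discarded entry has error $|A(v)|\le3\tau$. Thus $|\tilde A-A|\le\min(|A|,3\tau)$ entrywise, and (12) gives

$$\|\tilde A-A\|_2^2\le(3\tau)^{2-p}\|A\|_p^p\le C\tau^{2/(k+1)}.$$

By (13), $\int|\tilde Q-Q|\,d\mu\le C\tau^{1/(k+1)}$. Choose $\tau$ to make this at most $\delta/4$. If $N\ge Cm^k\log m$ with $C$ large, the exceptional event has probability at most $\delta/8$. It then adds at most $\delta/4$ to the expected error. Together with (7), this completes the proof. ∎

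### B.3 PROOF OF COROLLARY 4

Each tuple accounts for at least a fraction $m^{-\#\mathbf j}/C_0$ of the histories. Therefore

$$\sum_{\mathbf j}m^{-\#\mathbf j}\Delta_{\mathbf b}(\mathbf j)^2\le C\mathcal L.$$

Cauchy–Schwarz gives $\sum_{\mathbf j}|\Delta_{\mathbf b}(\mathbf j)|\le C(m^{2k}\mathcal L)^{1/2}$. With (7), this is the first inequality.

Applied to (10), Cauchy–Schwarz and (11) bound every entry of $A$ by $C(m^k\mathcal L)^{1/2}$. Then (12) gives $\|A\|_2\le C(m^k\mathcal L)^{1/(2k+2)}$. The second inequality follows from (7), (9) and (13). ∎

## C LOWER BOUNDS

**Construction.** Choose $\nu>0$ so large that $\theta=(1-e^{-\nu})^{-1}$ lies in $\Omega$. All the systems in this appendix have the dynamics

$$\dot z_j=\nu(\theta a_j-z_j),\qquad z_j(0)=0,\qquad j\in[m].$$

Every input in the cube keeps $\|z\|_\infty\le\theta$. Every single-actuator history, of any length, keeps

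$$\|z(t)\|_1\le\theta. \tag{14}$$

Also, $z_j(1)$ is the average of $a_j$ against the probability density $\nu\theta e^{-\nu(1-t)}$ on $[0,1]$. Thus $|z_j(1)|\le1$, and a constant control $a$ gives $z(1)=a$. Integration by parts shows that $z_j(1)$ is $2\nu\theta$-Lipschitz for $\|\cdot\|_*$.

We use the zero sensor and sensors of the form

$$h(z)=\pm\prod_{i=1}^n\psi(\langle v_i,z\rangle),\qquad\|v_i\|_1\le1.$$

Their extensions are $g_a(\lambda)=\pm\prod_i\psi(\lambda\langle v_i,z(1)\rangle)$. Since $t\Omega\subseteq\Omega$ for $t\in[-1,1]$, (A1) holds.

Let $q<1$ and $q'$ be the maxima of $|\psi|$ and $|\psi'|$ on $|\lambda|\le r$. Then (A2) holds with constant

$$2\nu\theta q'\,nq^{n-1}\le\frac{2\nu\theta q'}{1-q}=:\Lambda_0.$$

All these systems therefore belong to $\mathcal Y_m$, for every $n$. Put $D=\max_{[-\theta,\theta]}|\psi'|$ and $\Gamma=D\theta$.

**Information.** Fix a collector and predictor. Let $\mathbb P_h$ be the law of their random seed and the data under sensor $h$. The state $z^{(i)}$ at reading $i$ is a function of the seed and the earlier readings. The chain rule gives

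$$\operatorname{KL}(\mathbb P_h\|\mathbb P_{h'})=\tfrac12\,\mathbb E_h\sum_i(h-h')(z^{(i)})^2. \tag{15}$$

We use Pinsker's inequality, $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$. We also use the two-point bound: if two systems have target values $2t$ apart, the average of their expected absolute errors is at least $t(1-\operatorname{TV})$.

**Few actuators per history.** Suppose $\kappa<m$. The sensors $\pm\prod_{j=1}^{\kappa+1}\psi(z_j)$ vanish throughout every permitted history. At every constant sign control, their responses are opposite and have modulus $\rho^{\kappa+1}$. Hence, for all $N$,

$$R_{\rm ran},\ R_{\rm fix},\ R_{\rm all}\ \ge\ \rho^{\kappa+1}. \tag{16}$$

The next three arguments prove Theorem 3(b), on taking $n=k$.

**A prescribed control.** Take the sensors $\pm\psi(m^{-1}\sum_jz_j)^n$ and the target $\mathbf 1$. By (14), their modulus during collection is at most $(\Gamma/m)^n$. Equation (15) and the two-point bound give, for all $m,n,N$,

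$$R_{\rm fix}\ge\rho^n\big(1-\sqrt N\,(\Gamma/m)^n\big). \tag{17}$$

**Random controls.** Let $\mu$ be uniform on the constant sign controls, and let $m\ge2n$. For $S\subseteq[m]$ of size $n$, put $h_S=\prod_{j\in S}\psi(z_j)$. During collection,

$$\sum_Sh_S^2\le\frac1{n!}\Big(\sum_j\psi(z_j)^2\Big)^n\le\frac{\Gamma^{2n}}{n!}.$$

Average (15) over $S$ and use $n!\binom mn\ge(m/2)^n$. Some $S$ then satisfies

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_{h_S})=\operatorname{KL}(\mathbb P_0\|\mathbb P_{-h_S})\le\tfrac N2(2\Gamma^2/m)^n.$$

By Pinsker's inequality and the triangle inequality, $\operatorname{TV}(\mathbb P_{h_S},\mathbb P_{-h_S})\le\sqrt{N(2\Gamma^2/m)^n}$. The two responses differ by $2\rho^n$ throughout the support of $\mu$. Integrating the two-point bound gives

$$R_{\rm ran}\ge\rho^n\Big(1-\sqrt{N(2\Gamma^2/m)^n}\Big).$$

**All controls.** Let $m\ge2$ and $p=\lfloor m/2\rfloor$. For $s\in\{\pm1\}^p$, define

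$$h_s(z)=\psi\Big(\frac1p\sum_{j\le p}s_jz_j\Big)\,\psi\Big(\frac1{m-p}\sum_{j>p}z_j\Big)^{n-1}.$$

During collection, $|h_s|\le(\Gamma/p)^n$. For $v\in\{\pm1\}^p$, the constant control $a_v=(v,1,\dots,1)$ has response $y_s(a_v)=\rho^{n-1}\psi(\langle s,v\rangle/p)$.

Fix $\eta\in(0,1)$. Associate with any predictor the set

$$\mathcal S(\hat y)=\big\{s:\ |\hat y(a_v)-y_s(a_v)|\le(1-\eta)\rho^n\text{ for all }v\big\}.$$

We claim that this set is exponentially small. If $s,s'\in\mathcal S$, comparing their responses at $v=s$ gives

$$\psi(\langle s',s\rangle/p)\ge-\rho+2\eta\rho.$$

If $s'$ has Hamming distance $t$ from $-s$, the left side equals $\psi(-1+2t/p)$, which is at most $-\rho+2Dt/p$. Therefore $\mathcal S$ and $-\mathcal S$ are at distance at least $t_0=\eta\rho p/D$.

Suppose $\mathcal S$ is nonempty. The distance to $\mathcal S$ is a 1-Lipschitz function on the cube. It is zero on $\mathcal S$ and at least $t_0$ on $-\mathcal S$. Either it lies at least $t_0/2$ below its mean throughout $\mathcal S$, or it lies at least $t_0/2$ above its mean throughout $-\mathcal S$. The two sets have equal size, so the bounded-differences inequality gives

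$$2^{-p}|\mathcal S|\le e^{-t_0^2/(2p)}=e^{-\beta p},\qquad\beta=\frac{\eta^2\rho^2}{2D^2}.$$

Now draw $s$ uniformly. Let $\mathbb P$ be the joint law of $s$ and data generated by $h_s$. Let $\mathbb Q$ be the joint law when the data come from the zero sensor. The event $\mathcal E=\{s\in\mathcal S(\hat y)\}$ has $\mathbb Q(\mathcal E)\le e^{-\beta p}$. Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2$. With (15), this yields

$$\mathbb P(\mathcal E)\le\frac{\tfrac12N(\Gamma/p)^{2n}+\log2}{\beta p}.$$

The right side is at most $\eta$ when $m$ is large and $N\le cm^{2n+1}$ with $c$ small. Then $R_{\rm all}\ge(1-\eta)^2\rho^n$. Taking $\eta\le\delta/2$ completes the proof. ∎

**Scope of the lower bounds.** The state $z$ is a known function of the input, so observing it exactly adds nothing. Allowing a fixed number of simultaneous actuators multiplies the bound (14) by that number, and changes only the constants in Theorem 3(b).

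## D PROOFS OF THEOREMS 1 AND 2

### D.1 PROOF OF THEOREM 1

**Part (a).** If $\kappa<m$, combine (16) with Theorem 3(a) for $k=\kappa$. If $\kappa\ge m$, PULSED is permitted for every $k$, so the limit is zero.

**Part (b).** Put $k=\min(\kappa,d)$. If $k\ge1$, the sufficient condition of Theorem 3 holds for large $m$, because $\alpha$ is not an integer. If $k=0$, use (5) and estimate $y(0)$ by a sample mean. In both cases the upper limit is at most $\rho^{k+1}$.

If $k=\kappa$, the matching lower bound is (16). Otherwise $k=d$, and $\alpha$ is strictly below $k+1$, $2k+2$ or $2k+3$, according to the task. Apply Theorem 3(b) with order $k+1$.

**Part (c), upper bound.** Fix $a$ and $1\le k\le N-1$. Take $k+1$ equally spaced nodes $w_i$ from $-w$ to $w$, where $w=\psi(r/m)$. Then $w\ge c/m$ with $c=c(\Omega,r)>0$. Put $\lambda_i=\psi^{-1}(w_i)$, so that $|\lambda_i|\le r/m$.

Each value $y(\lambda_ia)$ can be read with arbitrarily small bias. The control $a'=(\lambda_i/r)a$ has amplitude at most $1/m$. In each of $J$ equal blocks, give every actuator a fraction $1/m$ of the time, at $m$ times its block average under $a'$. The resulting single-actuator control $a''\in\mathcal A$ satisfies $\|a''-a'\|_*\le2/J$. By (A2),

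$$|y(ra'')-y(\lambda_ia)|\le2\Lambda/J.$$

Apply Lemma 1 to $G=g_a\circ\psi^{-1}$. The weight of $y(\lambda_ia)$ is $\Phi(w_i)\ell_i(\rho)/\Phi(\rho)$, where $\ell_i$ is the Lagrange basis polynomial. We have

$$\Big|\frac{\Phi(w_i)}{\Phi(\rho)}\Big|\le\Big(\frac2{1-\rho}\Big)^{k+2},\qquad\sum_i|\ell_i(\rho)|\le\sum_i\frac{(k/w)^k}{i!\,(k-i)!}\le\Big(\frac{2e}w\Big)^k.$$

Take $\lfloor N/(k+1)\rfloor$ readings per node and let $J\to\infty$. This gives, with $C_1=C_1(\Omega,r)\ge1$,

$$R_{\rm fix}\le\rho^{k+1}+(C_1m)^k/\sqrt N.$$

Set $C=\max(C_1/\rho,\Gamma)$ and $k=\lfloor\log N/(2\log(Cm))\rfloor$. Then $R_{\rm fix}\le2\rho^k$, which implies the stated bound. If this $k$ is zero, the zero predictor suffices.

**Part (c), lower bound.** Put $t=\log N/(2\log(m/C))$ and take $n=\lceil t\rceil+1$ in (17). Then $\sqrt N(\Gamma/m)^n\le C/m\le1/2$, so $R_{\rm fix}\ge\rho^{t+2}/2$. ∎

### D.2 PROOF OF THEOREM 2

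Write $\omega_k(\eta)$ for the quantity inside the limit in (2). It decreases to $\omega_k$ as $\eta\downarrow0$.

**Upper bound.** Fix $\eta>0$ and run PULSED with the parameters of Lemma 3 for tolerance $\eta/4$. For a scalar control $u$, the block averages of $u\mathbf 1$ do not depend on the actuator. Hence

$$\sup_u|\hat Q_l(u\mathbf 1)-Q_l(u\mathbf 1)|\le C\sum_{\mathbf b}\Big|\sum_{\mathbf j}E_{\mathbf b}(\mathbf j)\Big|.$$

By (8), the right side has expectation $O(m^k/\sqrt N)$, which tends to zero uniformly over the class.

Call $y'\in\mathcal C_1$ *compatible* if $\sup_u|V'_l(u)-\hat Q_l(u\mathbf 1)|<\eta/2$ for all $l\le k$. With probability tending to one, the merged true system is compatible, and its all-on response is $y(\mathbf 1)$.

Predict the midpoint of the infimum and supremum of $y'(\mathbf 1)$ over compatible systems, or zero if there are none. Any two compatible systems have Volterra terms within $\eta$ up to order $k$. The expected error is therefore at most $\omega_k(\eta)+o(1)$. Let $\eta\downarrow0$.

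**Lower bound.** For each $m$, choose $y,y'\in\mathcal C_1$ whose Volterra terms up to order $k$ differ by at most $m^{-k-1}$, and for which

$$\tfrac12|y(\mathbf 1)-y'(\mathbf 1)|\ge\omega_k-1/m.$$

Split both systems into $m$ actuators. A single-actuator history then acts as a scalar control $u$ with $\|u\|_\infty\le1/m$. For $m\ge2/r$,

$$|y(u)-y'(u)|\le(k+1)m^{-k-1}+2\sum_{n>k}(mr)^{-n}=O(m^{-k-1}).$$

By the chain rule, the divergence between the two data laws is $O(Nm^{-2k-2})$, which tends to zero. The two-point bound gives error at least $\omega_k-o(1)$. ∎

## E PROOF OF PROPOSITION 1

Write $F(x)u=\sum_ju_jf_j(x)$. Set $\beta=e^{-2L}$, $\Omega=\{\lambda:\operatorname{dist}(\lambda,[-1,1])<\beta\}$ and $r=\beta/2$.

**Analytic extension.** Let $x_\lambda$ solve $\dot x=f_0(x)+\lambda F(x)a$ from $x_0$. Given $\lambda\in\Omega$, choose $\lambda_0\in[-1,1]$ with $|\lambda-\lambda_0|<\beta$. Each state $x_{\lambda_0}(t)$, $t\le1$, is reachable within time one. While $\|x_\lambda-x_{\lambda_0}\|<1$, the segment between the two states lies in $U$, so

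$$\|\dot x_\lambda-\dot x_{\lambda_0}\|\le2L\|x_\lambda-x_{\lambda_0}\|+\beta L.$$

Grönwall's inequality bounds their distance by $\beta(e^{2L}-1)/2<1/2$. Thus $x_\lambda$ exists in $U$ up to time one and depends holomorphically on $\lambda$. The function $g_a(\lambda)=h(x_\lambda(1))$ satisfies (A1).

**Continuity in the integrated input.** Let $|\lambda|\le r$, $a^s=a+s(a'-a)$ for $s\in[0,1]$, and $v(t)=\int_0^t(a'-a)$. Let $x$ be the trajectory under $\lambda a^s$, and put $\xi=\partial_sx$. Then

$$\dot\xi=H\xi+\lambda F(x)\dot v,$$

where the Jacobian $H$ has norm at most $2L$. The function $\zeta=\xi-\lambda F(x)v$ starts at zero and satisfies

$$\dot\zeta=H\zeta+\lambda HF(x)v-\lambda D_x(Fv)\,\dot x.$$

Since $\|\dot x\|\le2L$, the last two terms have total norm at most $4L^2\|a-a'\|_*$. Hence

$$\|\xi(1)\|\le(L+4L^2e^{2L})\|a-a'\|_*.$$

Cauchy's estimate gives $\|Dh\|\le2$ within distance $1/2$ of the reachable states. Integrating over $s$ proves (A2) for every $\Lambda\ge2L+8L^2e^{2L}$. ∎
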